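# A sharp limit on LP-certified homogeneous facets for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galli, Letchford and Miller associate with a bipartite graph a sequence of *simple homogeneous inequalities* for the Simple Plant Location Problem, indexed by $k=1,\dots,\kappa^-$. They ask whether a member with $k<\kappa^-$ can define a facet. We determine exactly which members can. We consider *certified* inequalities, whose validity follows from the linear programming bounds that define them, and list each under its largest index. Under these two conventions, a facet with index $k\ge3$ exists for some graph with $\kappa^-=K$ if and only if $k\le K\le 2k-1$. Facility augmentation does not remove this restriction, and neither convention can be dropped. We also show that facet recognition is $\mathcal{NP}$-complete for $(p,q)$ inequalities with fixed $q\ge3$ and for their augmentations, which proves a conjecture of the same authors.

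## 1. Introduction

In the *Simple Plant Location Problem* (SPLP), one opens some of the facilities in a set $I$ and serves each client in a set $J$ from an open facility, so as to minimise opening and service costs. The problem is strongly $\mathcal{NP}$-hard. Exact methods usually start from the constraints of Balinski (1965):

$$\sum_{i\in I}x_{ij}=1\quad(j\in J),\tag{1}$$
$$x_{ij}\le y_i\quad(i\in I,\ j\in J),\tag{2}$$
$$x_{ij},\,y_i\in\{0,1\}\quad(i\in I,\ j\in J).\tag{3}$$

The variable $y_i$ records whether $i$ is open, and $x_{ij}$ whether $i$ serves $j$. With $m=|I|$ and $n=|J|$, the convex hull of the solutions is denoted by $P(m,n)$.

Galli, Letchford and Miller (2018) introduced the *homogeneous inequalities* (HIs)

$$x(E)\le\beta\,y(I')+\gamma,\tag{4}$$

where $\beta>0$ and $G=(I',J',E)$ is a connected bipartite graph with $I'\subseteq I$ and $J'\subseteq J$. They choose the coefficients in two ways. *Strong* HIs require the solution of $\mathcal{NP}$-hard covering problems, whereas *simple* HIs require only linear programming (LP). A graph has one simple HI for each $k=1,\dots,\kappa^-$, where $\kappa^-$ is its fractional covering number, rounded up. Every facet-defining simple HI that they found has $k=\kappa^-$, and they left open whether a smaller $k$ is possible.

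Our main purpose is to find out exactly how small $k$ can be. Two conventions are needed. First, a simple HI is not always valid, so we consider those whose validity follows from the LP bounds, which we call *certified*. Second, several values of $k$ can produce the same inequality, and we call the largest its *index*. For $k\ge 2$, we prove that a facet-defining certified simple HI of index $k$ exists on some graph with $\kappa^-=K$ if and only if

$$k=K=2\qquad\text{or}\qquad 3\le k\le K\le 2k-1.$$

So the answer to the question is yes, but the first half of the sequence never contributes a facet of its own. Strong HIs obey no such restriction, which is therefore a cost of computing the coefficients by LP.

Our second purpose concerns two other problems from the same paper: to characterise the facet-defining simple HIs, and to prove that recognising facet-defining *augmented* HIs is $\mathcal{NP}$-hard. We prove the latter, and show that the former has no polynomial-time solution unless $\mathcal P=\mathcal{NP}$.

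Section 2 reviews earlier work, and Section 3 develops some tools. Section 4 establishes the threshold, Section 5 treats facet recognition, and Section 6 concludes. The longer verifications are in two appendices.

We use the following notation. For a vector $w$ and an index set $X$, $w(X)$ is the sum of the corresponding components. In $G$, the neighbours of facility $i$ form the set $N(i)$ and those of client $j$ form $I(j)$. For $S\subseteq I'$, we put $N(S)=\bigcup_{i\in S}N(i)$. The set $S$ *misses*, *covers* or *doubly covers* $j$ when $|S\cap I(j)|$ is zero, at least one or at least two, respectively. We always assume that $|I'|\ge2$. A *root* of an inequality is a solution of (1)–(3) that satisfies it at equality.

## 2. Literature review

### 2.1. Combinatorial inequalities

Cornuéjols and Thizy (1982) proved that the equations (1) describe the affine hull of $P(m,n)$. Cho, Johnson, Padberg and Rao (1983a,b) studied the *combinatorial* inequalities $x(E)\le y(I')+|J'|-\kappa$, where the *covering number* $\kappa$ is the least size of a set covering $J'$. They characterised the facet-defining ones by a maximality condition on $E$.

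Aardal (1998) considered graphs with $p$ clients in which every facility has degree $q$, where $2\le q<p$ and $q$ does not divide $p$. She obtained the $(p,q)$ *inequalities* $x(E)\le y(I')+p-\lceil p/q\rceil$. Galli et al. (2018) showed that the facet-defining ones can be recognised in polynomial time when $q=2$.

### 2.2. Strong and simple homogeneous inequalities

Let $\Phi(t)$ be the largest number of clients covered by $t$ facilities in $G$. Its LP bound, after eliminating $x$, is

$$L(t)=\max\Big\{\sum_{j\in J'}\min\{1,\,y(I(j))\}:\ y\in[0,1]^{I'},\ y(I')=t\Big\}.\tag{5}$$

The function $L$ is concave and non-decreasing on $[0,|I'|]$. Put $\Phi^+(t)=\lfloor L(t)\rfloor$, and let $\kappa^-\le\kappa$ be the least integer $t$ with $L(t)=|J'|$. For $k\in\{1,\dots,\kappa^-\}$, the simple HI is

$$x(E)\le\Phi^+(k)+\big(\Phi^+(k)-\Phi^+(k-1)\big)\big(y(I')-k\big).\tag{6}$$

The strong HIs are obtained by writing $\Phi$ for $\Phi^+$ and $\kappa$ for $\kappa^-$. Galli et al. gave a facet-defining strong HI with $k=2$ and $\kappa=3$.

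### 2.3. Facility augmentation

Galli et al. also introduced *augmentation* of an HI. One adds new facilities $i$, each associated with a non-empty set $S(i)\subseteq I'$. The new facility is joined to all clients in $N(S(i))$, and $y_i$ receives the coefficient $\beta|S(i)|$.

### 2.4. Other related work

Galli and Letchford (2021) gave a polynomial-time separation algorithm for an exponentially large family of SPLP facets, and Lee (2026) studied the volumes of the standard relaxations. Facet recognition is known to be hard for other polytopes (Papadimitriou & Wolfe, 1988; Chen & Zhu, 2022). We know of no earlier answer to the three problems considered here.

## 3. Certified inequalities and tight sets

### 3.1. Certified inequalities

We will bound $L$ by the usual Lagrangian argument.

**Lemma 1.** *If $w\in[0,1]^{J'}$ and $w(N(i))\le\lambda$ for all $i\in I'$, then $L(t)\le|J'|-w(J')+\lambda t$.*

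**Proof.** Apply $\min\{1,z\}\le1-w_j+w_jz$ to each term of (5). □

Propositions 1 and 6 of Galli et al. (2018) state that the strong and simple HIs are valid for every $k$. This needs a qualification, because $\Phi$ and $\Phi^+$ need not be concave.

Take four facilities with neighbourhoods $\{1,2,3\}$, $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. Give weight $1/2$ to clients $1,2,3$ and weight $1$ to the others. Lemma 1 yields $L(2)\le9/2$, so both $\Phi$ and $\Phi^+$ take the values $3,4,6$ at $t=1,2,3$. For $k=2$, the inequality (6) reads $x(E)\le y(I')+2$. It is violated by opening the last three facilities.

The following definition supplies what the validity proof needs.

**Definition 1.** An inequality (4), with rational $\beta>0$ and $\gamma$, is *certified* if $\Phi^+(t)\le\beta t+\gamma$ for $t=0,\dots,\kappa^-$. The *index* of a simple HI is the largest $k$ for which (6) produces it.

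Certification can be tested in polynomial time, and it implies validity. Since $\beta>0$, it also gives $\Phi^+(t)\le\beta t+\gamma$ for $t>\kappa^-$. Throughout, we abbreviate $\beta t+\gamma$ to $\ell(t)$.

### 3.2. Tight sets

To include augmented HIs, we consider inequalities

$$x(E)\le\sum_{i\in I'}\beta_iy_i+\gamma\tag{7}$$

with all $\beta_i>0$, such that

$$|N(S)|\le\sum_{i\in S}\beta_i+\gamma\qquad(S\subseteq I').\tag{8}$$

Condition (8) implies validity. It holds for certified HIs, $(p,q)$ inequalities and their augmentations.

Call $S$ *tight* if (8) holds at equality. A solution is a root exactly when its open facilities in $I'$ form a tight set $S$ and every client in $N(S)$ is served along an edge of $G$.

**Lemma 2.** *Every tight set of a certified simple HI of index $k$ has at most $k$ members.*

**Proof.** Suppose that a tight set has $t>k$ members. Then $\Phi^+(k)=\ell(k)<\ell(t)\le|J'|$, so $k<\kappa^-$. We have $L(k)\ge\ell(k)$ and $L(t)\ge\ell(t)$, so concavity gives $L(k+1)\ge\ell(k+1)$. As $\ell(k+1)$ is an integer and the HI is certified, $\Phi^+(k+1)=\ell(k+1)$. Thus $k+1$ produces the same inequality, a contradiction. □

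**Lemma 3.** *Let an HI satisfy (8), and let $W$ be tight for one of its augmentations. Put $S(i)=\{i\}$ for the original facilities. Then the sets $S(i)$, $i\in W$, are pairwise disjoint, and their union is tight for the HI.*

**Proof.** The union $S$ satisfies $\beta\sum_{i\in W}|S(i)|+\gamma=|N(W)|=|N(S)|\le\beta|S|+\gamma$. □

### 3.3. Facet conditions

The lemmas in this subsection put the indirect method, as used by Cho et al. (1983b) and Galli et al. (2018), into a convenient form. They involve three conditions.

- **(C1)** For every $i\in I'$ and $j\in J'\setminus N(i)$, some tight set contains $i$ and misses $j$.
- **(C2)** For every $j\in J'$, the following graph on $I(j)$ is connected: two facilities are *linked* if some tight set contains both.
- **(C3)** If $a\in\mathbb R^{J'}$, $b\in\mathbb R^{I'}$ and $b_0\in\mathbb R$ satisfy $a(N(S))=b(S)+b_0$ for all tight $S$, then $(a,b,b_0)$ is a multiple of $(\mathbf 1,(\beta_i),\gamma)$.

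**Lemma 4.** *If (7) defines a facet, then (C1) holds and every client in $J'$ is doubly covered by some tight set.*

**Proof.** If (C1) fails for $i$ and $j$, then all roots satisfy $x_{ij}=0$. If no tight set doubly covers $j$, then all roots satisfy $x_{ij}=y_i$ for $i\in I(j)$. In either case, the facet is also defined by an inequality with at most one non-zero $y$-coefficient. This is impossible, because the affine hull is given by (1) and $|I'|\ge2$. □

Call $G$ *proper* if no node is adjacent to all nodes on the other side.

**Lemma 5.** *If $I'\ne I$, $G$ is proper and (C1)–(C3) hold, then (7) defines a facet of $P(m,n)$.*

**Proof.** Since $G$ is proper, (C1) shows that every facility in $I'$ lies in a tight set and that every client is missed by one. Let $\pi^Tx=b^Ty+b_0$ hold for all roots, and fix $i_0\in I\setminus I'$. Using (1), we may assume that $\pi_{i_0j}=0$ for all $j$.

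A non-empty tight set gives a root in which all facilities outside $I'$ are closed. Opening any one of them gives another root, so $b_i=0$ for $i\notin I'$.

If $\{i,j\}\notin E$, take a tight set that misses $j$, and that contains $i$ if $i\in I'$. Open it together with $I\setminus I'$. Moving $j$ between $i$ and $i_0$ shows that $\pi_{ij}=0$.

Moving $j$ between linked facilities shows, by (C2), that $\pi_{ij}$ takes a single value $a_j$ on $I(j)$. By (C3), the equation is therefore a multiple of the equation form of (7). Finally, the face is proper, since opening all facilities and serving all clients from $i_0$ does not give a root. □

The next lemma is essentially the sufficiency part of the theorem of Cho et al. (1983b).

**Lemma 6.** *Suppose that all $\beta_i=1$, that $G$ is proper, and that no two facilities have the same neighbourhood. Then (C1) implies (C2) and (C3).*

**Proof.** Let $S$ be a tight set missing $j$, and let $i\in I(j)$. By (8), $S\cup\{i\}$ is tight and covers exactly $N(S)\cup\{j\}$. In (C3), this gives $a_j=b_i$ for every edge $\{i,j\}$. Condition (C3) follows because $G$ is connected.

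For (C2), let $i,i'\in I(j)$ be distinct. Without loss of generality, there is a client $j'\in N(i')\setminus N(i)$. Take a tight set that contains $i$ and misses $j'$, and add $i'$ to it. The result is tight, so $i$ and $i'$ are linked. □

## 4. Which indices give facets?

We prove the bound in Section 4.1, attain it in Section 4.2, and examine its hypotheses in Section 4.3.

### 4.1. A lower bound on the index

Given an HI satisfying (8), let $g(t)=L(t)-\ell(t)$. This concave function measures the largest violation by an LP solution with $y(I')=t$.

Averaging integer points from one term of a disjunction is a familiar device in lower bounds for branch-and-bound (e.g., Dey, Dubey & Molinaro, 2023). Here we average around a cycle of tight sets.

**Lemma 7.** *Let $Z$ be an interval on which $g<1$. Let $\mathcal S$ be the family of tight sets whose sizes lie in $Z$, and suppose that it is non-empty. Then a single member of $\mathcal S$ covers every client that is doubly covered by any member of $\mathcal S$.*

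**Proof.** Otherwise, each member misses a client that another member doubly covers. As $\mathcal S$ is finite, there are distinct $S_1,\dots,S_r\in\mathcal S$ and clients $j_1,\dots,j_r$ such that $S_h$ misses $j_h$ and $S_{h+1}$ doubly covers it. Here, subscripts are taken modulo $r$.

Let $\bar y$ be the average of the incidence vectors of these sets, and put $\bar t=\bar y(I')$. Note that $\bar t\in Z$. For a client $j$, let $p_j$ be the number of the sets that miss $j$, and let $q_j$ be the number of $h$ with $j_h=j$. Then $q_j\le p_j$, and at least $q_j$ of the sets doubly cover $j$. Hence

$$r\min\{1,\bar y(I(j))\}\ge r-p_j+q_j.$$

Summing over $j$ and using tightness, we obtain

$$rL(\bar t)\ge\sum_{h=1}^r|N(S_h)|+r=r\,\ell(\bar t)+r.$$

So $g(\bar t)\ge1$, a contradiction. □

**Theorem 1.** *Consider a certified HI whose tight sets have at most $k$ members. Suppose that it, or one of its augmentations, defines a facet. Then $\kappa\le2k-1$. Moreover, if $k=2$, then $\kappa\le2$.*

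**Proof.** By Lemmas 3 and 4, every client in $J'$ is doubly covered by some tight set of the HI itself.

Certification gives $L(t)<\Phi^+(t)+1\le\ell(t)+1$ for integers $t$, so $g<1$ at every integer. Let $h$ be the integer part of a maximiser of $g$. By concavity, $g\le g(h)<1$ on $[0,h]$. If $h<|I'|$, then also $g\le g(h+1)<1$ on $[h+1,|I'|]$.

Every tight set has its size in one of these intervals. We apply Lemma 7 to each interval that contains such a size. This yields one tight set, or two tight sets of different sizes, that together cover $J'$. Therefore $\kappa\le k+(k-1)$.

When $k=2$, only sets of size two can doubly cover a client. These all belong to the same interval, so one tight set suffices. □

Note that Theorem 1 allows fractional $\beta$. It therefore also applies if one repairs (6) by taking the concave envelope of $\Phi^+$.

If $g<1$ everywhere, Lemma 7 shows that one tight set covers $J'$. A facet with index below $\kappa^-$ must thus be violated by at least $1$ by some LP solution, although the violation is less than $1$ whenever $y(I')$ is an integer.

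### 4.2. A matching construction

The proof of Theorem 1 suggests what to look for. Tight sets of sizes $k-1$ and $k$ should cover different parts of $J'$, and their optimality should be proved by different weights in Lemma 1.

Let $3\le k<K\le2k-1$. Put $e=1$ if $K=2k-1$, and $e=0$ otherwise. Put $d=4k+2$. The clients form four classes $A,B,C,D$, with the sizes shown in Table 1. There is one facility for *every* set of clients that meets the classes as in one of the four rows marked "type". The resulting graph $G(k,K)$ is connected and proper. Observe that

$$3\le|C|-e\le3(k-2).$$

**Table 1.** The graph $G(k,K)$ and two weight vectors.

| | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| Class size | $3k-1$ | $k$ | $3(K-k)-2e$ | $(k-1)d+1$ |
| Type 1 | 3 | 1 | 0 | $d-4+e$ |
| Type 2 | 0 | 0 | 3 | $d$ |
| Type 3 | 0 | 2 | 2 | $d-2$ |
| Type 4 | 0 | 3 | 2 | $d-3$ |
| Weight $u$ | 1 | 1 | $e/3$ | 1 |
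| Weight $v$ | $8/9$ | $1/3$ | 1 | 0 |

**Theorem 2.** *Let $3\le k<K\le2k-1$. The graph $G(k,K)$ has $\kappa^-=\kappa=K$, and its simple HI for the value $k$ is*

$$x(E)\le(4k-|C|)\,y(I')+k|C|+2k-2.\tag{9}$$

*This inequality is certified, and no other value of $k$ produces it. It defines a facet of $P(m,n)$ for all $m>|I'|$ and $n\ge|J'|$.*

**Proof.** For the inequality (9), we have $3<\beta<d$ and

$$\ell(k-1)=|C|+(k-1)d,\qquad\ell(k)=|A|+|B|+|D|.$$

The first value is attained by $k-1$ facilities of type 2 that cover $C$ and are disjoint on $D$. The second is attained by $k$ facilities of type 1 that cover $A\cup B\cup D$. These exist because $k(d-4)\ge|D|$.

Every facility has $u(N(i))\le d+e$ and $v(N(i))\le3$. Recalling that $|C|=3k-5$ when $e=1$, we obtain from Lemma 1

$$L(t)\le\ell(k-1)+\tfrac{2e}3-(d+e)(k-1-t),\tag{10}$$
$$L(t)\le\ell(k)+\tfrac89+3(t-k).\tag{11}$$

It follows that $\Phi^+(t)=\ell(t)$ for $t\in\{k-1,k\}$. Since $4\le\beta\le d-1$, it also follows that $\Phi^+(t)<\ell(t)$ for all other integers $t$. So (9) is certified and is produced by $k$ alone.

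If $L(t)=|J'|=\ell(k)+|C|$, then (11) gives

$$t\ge k+\frac{|C|-8/9}{3}\ge K-\frac{26}{27}.$$

Hence $\kappa^-\ge K$. On the other hand, $J'$ is covered by $k$ facilities of type 1 and $\lceil|C|/3\rceil=K-k$ of type 2. Thus $\kappa^-=\kappa=K$.

Conditions (C1)–(C3) are verified in Appendix A, and Lemma 5 completes the proof. □

For example, $G(3,5)$ has 44 clients and gives the facet $x(E)\le8y(I')+16$. Its tight sets have two or three members and cover 32 or 40 clients, while five facilities are needed to cover all 44.

**Corollary 1.** *Let $k\ge2$. There is a graph with $\kappa^-=K$ that has a facet-defining certified simple HI of index $k$, for some $m$ and $n$, if and only if $k=K=2$ or $3\le k\le K\le2k-1$.*

**Proof.** Necessity follows from Lemma 2, Theorem 1 and $k\le\kappa^-\le\kappa$. Theorem 2 gives sufficiency when $k<K$.

For $k=K$, take $2k-1$ clients and one facility for each pair of them, as in Theorem 2 of Galli et al. (2018). Then $\Phi^+(t)=\min\{2t,2k-1\}$, and the simple HI $x(E)\le y(I')+k-1$ is certified. Any $k-1$ disjoint pairs form a tight set, so (C1) holds. Lemmas 5 and 6 now apply. □

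### 4.3. On the hypotheses

Strong HIs are not subject to the bound. Our examples are the clique inequalities of Padberg (1989) for the Boolean quadric polytope, written in SPLP variables.

**Proposition 1.** *For each $K\ge2$, there is a graph with $\kappa=K$ whose strong HIs for $k=2,\dots,K$ define distinct facets when $m>|I'|$.*

**Proof.** Let the facilities be the nodes of a complete graph on $K+1$ nodes, and let the clients be its edges. Any $t$ facilities cover $tK-\binom t2$ clients. This function is strictly concave, so (8) holds, and the tight sets are all sets of size $k-1$ or $k$. Conditions (C1) and (C2) are immediate.

For (C3), fix $i$ and let $S$ be any set of $k-1$ other nodes. Comparing $S$ with $S\cup\{i\}$ gives $a(N(i))-b_i=\sum_{i'\in S}a_{\{i,i'\}}$. Since $1\le k-1<K$, the vector $a$ is constant on the edges at $i$. Hence $a$ is constant, and so is $b$. Condition (C3) follows, and Lemma 5 applies. □

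The bound also fails if either of our two conventions is dropped.

**Proposition 2.** *For each $K\ge3$, there are graphs with $\kappa^-=K$ such that, when $m>|I'|$:*

1. *the values $k=2,\dots,K$ in (6) all produce the same certified, facet-defining inequality;*
2. *the simple HI for $k=2$ is valid, facet-defining and of index 2, but not certified.*

**Proof.** See Appendix B. □

In both parts of Proposition 2, the facet is merely the combinatorial inequality of the graph. The facets in Theorem 2 are different: they have $\beta\ge8$, and none of their tight sets covers $J'$.

## 5. Recognising facets

We now show that the polynomial-time test of Galli et al. for $(p,2)$ inequalities extends to no larger $q$, unless $\mathcal P=\mathcal{NP}$.

**Theorem 3.** *For every fixed $q\ge3$, it is $\mathcal{NP}$-complete to decide whether a given inequality defines a facet, for each of the following classes:*

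1. *$(p,q)$ inequalities that are also certified simple HIs of index $\kappa^-$;*
2. *augmentations of these by one facility $i^*$ with $|S(i^*)|=2$.*

**Proof.** All of these inequalities are valid, so a suitable list of affinely independent roots shows membership in $\mathcal{NP}$.

For hardness, we reduce from perfect matching in $q$-uniform hypergraphs (Garey & Johnson, 1979). Let the hypergraph $H$ have node set $V$, with $|V|=qs$. We may assume that $H$ has a fractional perfect matching, since this can be tested by LP. By adding isolated edges, we may also assume that $s\ge q+1$ and that two edges $f_1,f_2$ meet no other edge.

Let $J'=V\cup U$, where $U$ consists of $q+1$ new clients. The facilities in $I'$ are the edges of $H$ and all $q$-subsets of $J'$ that meet $U$. We include one further facility outside the graph. With $p=q(s+1)+1$, the $(p,q)$ inequality is

$$x(E)\le y(I')+(q-1)(s+1).$$

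Its tight sets consist of $s+1$ disjoint facilities, or of $s+2$ facilities covering $J'$. We have $L(t)\le qt$, and the fractional perfect matching gives $L(s+1)=p-1$ and $L(s+2)=p$. So this is a certified simple HI of index $\kappa^-=s+2$. For part 2, we augment it with $S(i^*)=\{f_1,f_2\}$, keeping one facility outside the graph.

Suppose that either inequality defines a facet, and let $j\in U$. By Lemmas 3 and 4, some tight set of the $(p,q)$ inequality contains the facility $U\setminus\{j\}$ and misses $j$. Its other $s$ members avoid $U$, so they form a perfect matching of $H$.

Conversely, let $M$ be a perfect matching of $H$, and let $j\notin N(i)$. Put $X=N(i)\cup\{j\}$ and $t=|X\cap V|=|U\setminus X|$. Choose $t$ edges of $M$ whose union contains $X\cap V$. Split their $t(q-1)$ nodes outside $X$ into $t$ groups of size $q-1$, and add a different member of $U\setminus X$ to each group. These groups, the other edges of $M$ and the facility $i$ form a tight set that misses $j$. Thus (C1) holds, and Lemmas 5 and 6 give a facet. This proves part 1.

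It remains to check (C1)–(C3) for the added facility $i^*$. Fix $j_0\in U$. The matching $M$ contains $f_1$ and $f_2$, and we replace these two by $i^*$. Adding the facility $U\setminus\{j_0\}$ then gives a tight set that misses only $j_0$.

For any $j\in V\setminus N(i^*)$, we can substitute $j_0$ for $j$ in the edge containing $j$, so that only $j$ is missed. As $j_0$ was arbitrary, (C1) holds. For $j\in N(i^*)$, we can instead add a facility containing both $j$ and $j_0$. This links $i^*$ to an original member of $I(j)$, so (C2) holds. Finally, any tight set containing $i^*$ determines $b_{i^*}$, so (C3) holds. Lemma 5 now proves part 2. □

Part 2 confirms the conjecture made after Proposition 11 of Galli et al. (2018).

## 6. Conclusion

We have shown that a facet-defining certified simple HI has index greater than half the covering number, and that this bound is exact for every index $k\ge3$. A separation routine that seeks such facets can therefore skip the values $k\le\kappa^-/2$, even if it goes on to apply augmentation. It cannot, however, restrict itself to $k=\kappa^-$.

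Two questions remain. The graphs $G(k,K)$ have $O(k^2)$ clients but exponentially many facilities, and it would be interesting to attain the bound with graphs of polynomial size. Also, Theorem 1 implies that the certified simple HIs of one graph define at most $\lceil\kappa/2\rceil$ facets. We do not know whether their number can actually grow with $\kappa$.

## Appendix A. Completion of the proof of Theorem 2

We use repeatedly that every permutation of the clients that preserves the four classes induces an automorphism of $G(k,K)$.

### A.1. A supply of tight sets

An *upper base* is a set of $k-1$ facilities of type 1 with pairwise disjoint neighbourhoods. A *lower base* is a set of $k-2$ facilities of type 2 that are pairwise disjoint on $D$ and miss exactly $e$ clients of $C$. Lower bases exist because $3\le|C|-e\le3(k-2)$.

The set of clients missed by a base is its *remainder*. Remainders meet the classes in the following numbers of clients, where $\rho=(k-1)(4-e)+1<d-4$:

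| | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| Upper remainder | 2 | 1 | $\lvert C\rvert$ | $\rho$ |
| Lower remainder | $3k-1$ | $k$ | $e$ | $d+1$ |

By symmetry, every set with these intersection sizes is the remainder of a base of the corresponding kind.

Say that facility $i$ *fits* a remainder $R$ if, for each class $X$, one of $N(i)\cap X$ and $R\cap X$ contains the other. In that case, $|N(i)\cap R|$ is the sum of the four minima of the corresponding table entries.

For all four types, this sum is $\rho+3$ when $R$ is upper and $d+e$ when $R$ is lower. An upper base covers $\ell(k)-\rho-3$ clients, and a lower base covers $\ell(k-1)-d-e$. Consequently, **a base together with any facility that fits its remainder is a tight set**.

### A.2. Condition (C1)

Let $j\notin N(i)$ lie in class $X$. We use upper remainders if $X=C$, and lower ones otherwise. Such a remainder contains all of $X$, except when $X=D$, where it contains $d+1>|N(i)\cap D|$ clients. So there is a remainder that contains $j$ and is fitted by $i$. The resulting tight set contains $i$ and misses $j$.

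### A.3. Condition (C2)

Let $j$ lie in class $X$. This time we use lower bases if $X=C$, and upper ones otherwise. Let $\mathcal R$ be the family of their remainders that do not contain $j$.

For $R\in\mathcal R$, let $F(R)$ consist of the facilities in $I(j)$ that either fit $R$ or belong to a base with remainder $R$. Facilities of both sorts exist. For the first sort, use type 1 if $X=A$ and type 3 otherwise. By Section A.1, each facility of the first sort is linked to each of the second. So $F(R)$ lies in one component of the graph in (C2).

Every $i\in I(j)$ lies in some $F(R)$. Indeed, if $i$ has type 1, then $X\ne C$ and $i$ belongs to an upper base. If $i$ has another type, then it has more neighbours in $X$ than a member of $\mathcal R$ has clients in $X$. Hence it fits some member of $\mathcal R$.

Any two members of $\mathcal R$ are joined by a sequence of single exchanges within classes. It therefore suffices to show that $F(R)\cap F(R')\ne\emptyset$ when $R,R'\in\mathcal R$ and $R'=(R\setminus\{r\})\cup\{r'\}$.

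Suppose first that $X\ne C$. Since $k-1\ge2$, there is an upper base with remainder $R$ in which $j$ and $r'$ are covered by different members. Transposing $r$ and $r'$ gives a base with remainder $R'$, and leaves the member covering $j$ unchanged. That member lies in both $F(R)$ and $F(R')$.

Suppose now that $X=C$. Then $|R\cap R'\cap D|\ge d$ and $|(R\cup R')\cap C|\le2$. So there is a facility of type 2 whose neighbours in $D$ lie in $R\cap R'$, and whose neighbours in $C$ include $j$ and $(R\cup R')\cap C$. It fits both $R$ and $R'$.

### A.4. Condition (C3)

Let $a(N(S))=b(S)+b_0$ for all tight $S$. If $i$ and $i'$ fit the same remainder $R$, then

$$b_i-b_{i'}=a(N(i)\cap R)-a(N(i')\cap R).\tag{12}$$

We first show that $a$ is constant on each class $X$. There is a type whose degree in $X$ lies strictly between the two remainder sizes in $X$. One can take type 1 for $A$, type 3 for $B$ and $C$, and type 2 for $D$. Given distinct $j,j'\in X$, choose $i,i'$ of that type with $N(i')=(N(i)\setminus\{j\})\cup\{j'\}$.

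Both facilities fit a remainder whose part in $X$ lies inside $N(i)\cap N(i')$. By (12), $b_i=b_{i'}$. Both also fit a remainder of the other kind whose part in $X$ contains $(N(i)\cup N(i'))\cap X$. By (12) again, $b_i-b_{i'}=a_j-a_{j'}$. Hence $a_j=a_{j'}$, and we write $a_A,a_B,a_C,a_D$ for the four values.

Next, let $i$ and $i'$ be of the same type and differ by one exchange in a class $X$. At least one of the two remainder sizes in $X$ differs from their degree in $X$, so they fit a common remainder. Equation (12) gives $b_i=b_{i'}$. Thus $b$ depends only on the type, and we write $b_1,\dots,b_4$ for its values.

Every remainder is fitted by facilities of all four types. Applying (12) first to an upper remainder and then to a lower one yields

$$\begin{aligned}
b_4-b_3&=0&&=a_B-a_D,\\
b_3-b_2&=a_B-a_C&&=2a_B-2a_D,\\
b_1-b_2&=2a_A+a_B-3a_C&&=3a_A+a_B-e\,a_C-(4-e)\,a_D.
\end{aligned}$$

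The first two lines give $a_B=a_C=a_D$. The third then reads $2(a_A-a_B)=3(a_A-a_B)$, so $a_A=a_B$. It follows that $a$ and $b$ are both constant vectors. Comparing tight sets of sizes $k-1$ and $k$ shows that $b_1=\beta a_A$ and $b_0=\gamma a_A$. □

## Appendix B. Proof of Proposition 2

Both graphs have $\lambda$ *light* clients and $K$ or $K-1$ *heavy* clients. One facility, the *hub*, is adjacent to exactly the light clients. Every other facility has exactly one heavy neighbour. Moreover, non-hub facilities with distinct heavy neighbours never cover all of the light clients.

These properties imply (8) for the inequality

$$x(E)\le y(I')+\lambda-1.$$

The hub, together with any facilities having distinct heavy neighbours, forms a tight set. This gives (C1) for heavy clients. Both graphs satisfy the hypotheses of Lemma 6, so the inequality defines a facet once (C1) is checked for light clients.

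*Part 1.* Take $K$ light clients and $K-1$ heavy clients, with one non-hub facility for each light–heavy pair. Any $K-1$ disjoint pairs form a tight set, so (C1) holds.

Apply Lemma 1 with weight $1/K$ on the light clients and $1-1/K$ on the heavy ones. This gives $L(t)<t+K$. Hence $\Phi^+(t)=t+K-1$ for $1\le t\le K$, and the claim follows.

*Part 2.* Put $s=K-1\ge2$ and $\Sigma=\{0,1\}^s$. The light clients are the members of $\Sigma$ and one more client $z$. The heavy clients are $h_0,\dots,h_s$. The non-hub facilities are $f=\{h_0,z\}$, $f'=\{h_0\}\cup\Sigma$, and the *literals*

$$\{h_r\}\cup\{\sigma\in\Sigma:\sigma_r=c\}\qquad(1\le r\le s,\ c\in\{0,1\}).$$

The facility $f'$, alone or with any one literal, is a tight set that misses $z$. For $\sigma\in\Sigma$, the facility $f$ and the $s$ literals that miss $\sigma$ form a tight set. So (C1) holds.

We have $\Phi^+(1)=\lambda$ and $\Phi^+(2)\ge\lambda+1$. Suppose that $L(2)\ge\lambda+2$. Then an optimal $y$ covers every light client fully and gives total coverage 2 to the heavy clients. It must therefore put no weight on the hub and over-cover no heavy client. This forces $y_f=1$ and $y_{f'}=0$. The literals then have total weight 1, so they give total coverage only $|\Sigma|/2$ to $\Sigma$, a contradiction. Hence $\Phi^+(2)=\lambda+1$, and $k=2$ produces our inequality.

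For $3\le t\le K$, set $y_f=1$ and put weight $1/2$ on both literals for $t-1$ of the coordinates. This shows that $L(t)\ge\lambda+t>\ell(t)$. So the inequality has index 2 and is not certified. Finally, the solution for $t=K$ covers every client, and the $K$ heavy clients require total weight $K$. Thus $\kappa^-=K$. □
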